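\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{\bf A Short Proof of Posterior Consistency for\\
Bayesian Multivariate Density-Density Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the posterior consistency theorem of Nguyen, Ni and
Mueller for density-density regression (DDR) with sliced Wasserstein loss. The
square root of the empirical risk inherits a modulus of continuity from the
regression function, whatever the size of the losses. The posterior mass of a
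small ball is therefore bounded in terms of the empirical risk at two fixed
points, and the ordinary strong law and a finite cover finish the argument. No
uniform law of large numbers, envelope function or moment bound is used. We also
show that neither compactness nor the modulus of continuity can be deleted from
the theorem, and that compactness is unnecessary for linear regression functions.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

We prove posterior consistency for multivariate Bayesian density-density
regression (DDR) from two inequalities. The model is due to
\citet{nguyen2025}. It pushes a predictor distribution forward through a
parametric map, scores the fit by squared sliced Wasserstein distance to the
response distribution, and updates a prior by generalized Bayes
\citep{bissiri2016}. Their Theorem~1 states that the posterior concentrates
almost surely at the minimizer of the population risk. We obtain this conclusion
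from a subset of their assumptions.

Consistency of a generalized posterior is commonly derived from a uniform law of
large numbers, as reviewed in \citet{martin2022}. This is the route of
\citet{nguyen2025}, and of their extension to several predictors
\citep{nguyen2026}. \citet{miller2021} gives a criterion based on equicontinuity
and pointwise convergence, and \citet{mildner2026} treats general hypothesis
spaces using sieves. An older route is that of \citet{wald1949}, who excludes
wrong parameters one neighborhood at a time by applying the strong law to the
infimum of the loss over the neighborhood. See \citet[Theorem~5.14]{vaart1998}
for a textbook account, \citet{tang2022} for point estimation with a Wasserstein
loss, and \citet{berk1966} or \citet[Section~1.3.4]{ghosh2003} for posteriors
under conditions of this type. For DDR, these routes all work with the
\textit{squared} distance, whose increments depend on its size.

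We work with the square root of the empirical risk. Its increments are bounded
by the triangle inequality alone, and the bound does not involve the responses.
Since squaring preserves the order of nonnegative numbers, this is enough to
compare the posterior masses of two balls. Both ingredients have precedents. The
use of neighborhoods and a finite cover is Wald's.
\citet[Appendix~C.1]{fan2024} apply the triangle and Minkowski inequalities to
the square root of a sliced criterion, in order to compare it with its population
version under an assumed uniform convergence. Our contribution is to use the
square root to compare two \textit{parameters on the same sample}, which removes
the envelopes from Wald's argument and the moment bounds from the theorem.

Section~\ref{sec:background} recalls sliced Wasserstein distance and the two
textbook facts that we cite. Section~\ref{sec:DDR} states the theorem and
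compares the proofs. Section~\ref{sec:example} gives a counterexample under
weaker assumptions, and Section~\ref{sec:linear} treats linear regression
functions. The whole proof of the theorem is in Appendix~\ref{app:main}, and it
does not use Sections~\ref{sec:example} and~\ref{sec:linear}.

Throughout, $\delta_x$ is the point mass at $x$, $f\sharp F$ is the law of $f(X)$
for $X\sim F$, and $t_+=\max(t,0)$. We write $\mathbb{S}^{d-1}$ for the unit
sphere of $\RR^d$ and $\PP_2(\RR^d)$ for the distributions on $\RR^d$ with finite
second moment.

\section{Background on Sliced Wasserstein Distance}
\label{sec:background}

For $\mu,\nu\in\PP_2(\RR)$, the squared Wasserstein distance $W_2^2(\mu,\nu)$ is
the infimum of $\E[(S-T)^2]$ over all couplings of $S\sim\mu$ and $T\sim\nu$. For
$G_1,G_2\in\PP_2(\RR^d)$, sliced Wasserstein distance
\citep{rabin2012,bonneel2015} is given by
\[
  SW_2^2(G_1,G_2)=\E_\theta\big[W_2^2(\theta\sharp G_1,\theta\sharp G_2)\big],
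\]
where $\theta$ is uniform on $\mathbb{S}^{d-1}$ and is identified with the map
$x\mapsto\theta^\top x$.

We cite two facts. First, $W_2$ is a metric on $\PP_2(\RR)$
\citep[Chapter~6]{villani2009}. Second, the averages of i.i.d.\ nonnegative random
variables converge almost surely to their mean, finite or infinite. This is the
strong law of large numbers \citep[Section~2.4]{durrett2019}.

\section{Generalized Bayesian Density-Density Regression}
\label{sec:DDR}

\subsection{Model}

The data are i.i.d.\ pairs $(F_i,G_i)\sim P$, with predictors
$F_i\in\PP_2(\RR^{d_1})$ and responses $G_i\in\PP_2(\RR^{d_2})$. The regression
functions $f_\phi:\RR^{d_1}\to\RR^{d_2}$ are measurable and indexed by
$\phi\in\Phi$. The empirical and population risks are
\[
  R_N(\phi)=\frac1N\sum_{i=1}^N SW_2^2(f_\phi\sharp F_i,G_i),\qquad
  R(\phi)=\E_{(F,G)\sim P}\big[SW_2^2(f_\phi\sharp F,G)\big].
\]
For a prior probability measure $\pi$ on $\Phi$ and any fixed $w>0$, the
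generalized posterior is
\[
  \pi_N(\mathrm{d}\phi)\propto e^{-wNR_N(\phi)}\,\pi(\mathrm{d}\phi).
\]
As in \citet{nguyen2025}, the loss is understood to be well defined: it is
measurable in $(F,G)$, and $f_\phi\sharp F\in\PP_2(\RR^{d_2})$ on $\supp(P)$. We
discard the null event that some pair falls outside $\supp(P)$. Open balls in
$\Phi$ are written $B_\delta(\phi)=\{\psi\in\Phi:\|\psi-\phi\|_2<\delta\}$.

\subsection{Posterior Consistency}

The assumptions and the theorem below are those of \citet{nguyen2025}, with the
same numbering.

\begin{assumption}[Identifiability]\label{as:ident}
(a) Some $\phi_0\in\Phi$ satisfies $R(\phi)>R(\phi_0)$ for all $\phi\ne\phi_0$.
(b) The gap $\Delta(\epsilon)=\inf\{R(\phi)-R(\phi_0):\phi\in\Phi\setminus
B_\epsilon(\phi_0)\}$ is positive for each $\epsilon>0$.
\end{assumption}

\begin{assumption}[Compactness]\label{as:compact}
$\Phi$ is a compact set.
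\end{assumption}

\begin{assumption}[Bounded second moments]\label{as:moment}
$\E_{X\sim F}\|X\|_2^2$ and $\E_{Y\sim G}\|Y\|_2^2$ are bounded over
$(F,G)\in\supp(P)$.
\end{assumption}

\begin{assumption}[Prior positivity]\label{as:prior}
$\pi(B_\delta(\phi_0))>0$ for each $\delta>0$.
\end{assumption}

\begin{assumption}[Regularity of the regression function]\label{as:reg}
(a) There is a function $\omega:\RR_+\to\RR_+$ with $\omega(t)\to0$ as $t\to0$
such that
\[
  \E_{X\sim F}\|f_\phi(X)-f_\psi(X)\|_2^2\le\omega(\|\phi-\psi\|_2^2)
\]
whenever $\phi,\psi\in\Phi$ and $(F,G)\in\supp(P)$.
(b) $\E_{X\sim F}\|f_\phi(X)\|_2^2$ is bounded over $\phi\in\Phi$ and
$(F,G)\in\supp(P)$.
\end{assumption}

\begin{theorem}\label{thm:main}
If Assumptions~\ref{as:ident}--\ref{as:reg} hold, then for each $\epsilon>0$,
\begin{equation}\label{eq:consistency}
  \pi_N\big(\{\phi\in\Phi:\|\phi-\phi_0\|_2\ge\epsilon\}\big)
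  \xrightarrow{\ a.s.\ }0\qquad\text{as }N\to\infty .
\end{equation}
\end{theorem}

Appendix~\ref{app:main} proves this without using
Assumptions~\ref{as:ident}(b), \ref{as:moment} and~\ref{as:reg}(b).

\subsection{Comparison with Earlier Proofs}

The shortest earlier routes to Theorem~\ref{thm:main} that we know share four
steps: a coupling bound for the unsquared distance, the strong law, an appeal to
compactness, and a bound on a ratio of integrals. Our proof consists of these
four steps only. Table~\ref{tab:compare} lists what each route has to establish
in addition, once it is written out for DDR.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{4.7cm}p{10.2cm}}
\toprule
Route & Additional steps\\
\midrule
\citet{nguyen2025} &
A uniform bound on the losses; a modulus of continuity for the squared distance;
a uniform law of large numbers on $\Phi$; continuity of $R$ at $\phi_0$.\\[3pt]
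\citet[Theorem~3(2)]{miller2021} &
Equicontinuity of $(R_N)$; convergence at all $\phi$ outside a single null set;
continuity of the limit at $\phi_0$; a uniform lower bound on $R_N$ away from
$\phi_0$.\\[3pt]
\citet{wald1949}, adapted to posteriors &
Measurability of the infimum of the loss over a ball; convergence of its mean as
the ball shrinks; a separate estimate near $\phi_0$ for the normalizing
constant.\\[3pt]
Appendix~\ref{app:main} & None.\\
\bottomrule
\end{tabular}
\caption{Steps beyond the four that are common to all routes.}
\label{tab:compare}
\end{table}

\section{Example: Inconsistency under Weaker Assumptions}
\label{sec:example}

Under Assumptions~\ref{as:moment} and~\ref{as:reg}(b) the loss is bounded. One
might therefore hope to avoid the finite cover as well, by integrating a pointwise
concentration inequality against the prior. An adaptation of the classification
example of \citet{grunwald2007} shows that no argument ignoring compactness or the
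modulus of continuity can prove the theorem.

\begin{proposition}\label{prop:example}
For every $w>0$, there is a model that satisfies all the assumptions except
Assumption~\ref{as:compact} and violates \eqref{eq:consistency}. The same is true
with Assumption~\ref{as:reg}(a) in place of Assumption~\ref{as:compact}.
\end{proposition}

The construction is in Appendix~\ref{app:example}.

\section{Application to Linear Regression Functions}
\label{sec:linear}

The experiments of \citet{nguyen2025} use $f_\phi(x)=Ax+b$, with a horseshoe prior
on $A$ and a normal prior on $b$, and their simulations draw the locations of the
predictors from normal distributions. Assumptions~\ref{as:compact}
and~\ref{as:moment} both fail in that setting. One more triangle inequality
extends our proof to cover such priors and data.

\begin{proposition}[Linear function]\label{prop:linear}
Let $f_\phi(x)=Ax+b$, where $\phi=(A,b)$ ranges over all of
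$\RR^{d_2\times(d_1+1)}$ with the Frobenius norm. If
$\E_P\big[\E_{X\sim F}\|X\|_2^2+\E_{Y\sim G}\|Y\|_2^2\big]<\infty$ and
Assumptions~\ref{as:ident}(a) and~\ref{as:prior} hold, then
\eqref{eq:consistency} holds for each $\epsilon>0$.
\end{proposition}

The proof is in Appendix~\ref{app:linear}.

\section{Conclusion}

Taking the square root of the empirical risk reduces posterior consistency for
Bayesian DDR to the strong law at finitely many fixed parameters.

The result keeps two limitations of the original theorem. It concerns the exact
sliced Wasserstein loss, without the Monte Carlo and plug-in approximations used
in computation. It also gives concentration at the risk minimizer, which need not
be the parameter that generated the data. A natural next question is whether the
argument extends to the barycenter model of \citet{nguyen2026}, where an analogue
of Lemma~\ref{lem:root} would need a modulus of continuity for the barycenter.

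\newpage
\appendix
\begin{center}\Large Supplementary Materials\end{center}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Write $r_N=\sqrt{R_N}$ and $r=\sqrt R$.

\begin{lemma}\label{lem:root}
Under Assumption~\ref{as:reg}(a),
$|r_N(\phi)-r_N(\psi)|^2\le\omega(\|\phi-\psi\|_2^2)$ for all $N$ and all
$\phi,\psi\in\Phi$.
\end{lemma}

\begin{proof}
Fix the sample and let $(i,\theta)$ be uniform on
$\{1,\dots,N\}\times\mathbb{S}^{d_2-1}$. Then $r_N(\phi)$ is the $L^2$ norm of
$W_2(\theta\sharp f_\phi\sharp F_i,\theta\sharp G_i)$. The triangle inequalities
for $L^2$ and $W_2$, followed by the coupling that feeds the same $X\sim F_i$ to
both maps, give
\begin{equation}\label{eq:root}
\begin{split}
  |r_N(\phi)-r_N(\psi)|^2
  &\le\E_{i,\theta}\,
     W_2^2(\theta\sharp f_\phi\sharp F_i,\theta\sharp f_\psi\sharp F_i)\\
  &\le\E_{i,\theta}\,\E_{X\sim F_i}
     \big|\theta^\top\big(f_\phi(X)-f_\psi(X)\big)\big|^2 .
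\end{split}
\end{equation}
Since $\|\theta\|_2=1$, this is at most $\omega(\|\phi-\psi\|_2^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\phi\ne\phi_0$. By Assumption~\ref{as:ident}(a), we can choose $\eta>0$ with
$r(\phi)-\eta>r(\phi_0)+\eta$. By Lemma~\ref{lem:root}, there is a $\delta>0$,
depending on neither $N$ nor the sample, such that $r_N$ is within $\eta$ of
$r_N(\phi)$ on $U_\phi=B_\delta(\phi)$, and within $\eta$ of $r_N(\phi_0)$ on
$V=B_\delta(\phi_0)$. By Assumption~\ref{as:prior}, $\pi(V)>0$, and so
\begin{equation}\label{eq:twoballs}
  \pi_N(U_\phi)
  \le\frac{\int_{U_\phi}e^{-wNr_N^2}\,\mathrm{d}\pi}
          {\int_{V}e^{-wNr_N^2}\,\mathrm{d}\pi}
  \le\frac{\exp\big\{-wN\big[(r_N(\phi)-\eta)_+^2-(r_N(\phi_0)+\eta)^2\big]\big\}}
          {\pi(V)} .
\end{equation}
By the strong law at $\phi$ and at $\phi_0$, the square bracket converges almost
surely to $(r(\phi)-\eta)^2-(r(\phi_0)+\eta)^2>0$. Hence $\pi_N(U_\phi)\to0$ almost
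surely. The set $\Phi\setminus B_\epsilon(\phi_0)$ is compact by
Assumption~\ref{as:compact}, so finitely many of the balls $U_\phi$ cover it.
Summing over them gives \eqref{eq:consistency}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}
\label{app:example}

Let $d_1=d_2=2$, $G=\delta_0$ and $F=\delta_{(Z,0)}$, with $Z$ uniform on $[0,1]$.
Put $\xi_k(x)=\lfloor2^kx_1\rfloor\bmod 2$, so that the variables $\xi_k(Z,0)$,
$k\ge1$, are independent fair bits. Take $\Phi=\{1,2,\dots\}$,
$\pi(\{k\})\propto k^{-2}$, and
\[
  f_1(x)=\big(\sqrt{6/w},\,0\big),\qquad
  f_k(x)=\big(4\xi_k(x)/\sqrt w,\,0\big)\quad(k\ge2).
\]
Since $SW_2^2(\delta_y,\delta_0)=\|y\|_2^2/2$, the loss is $3/w$ for $k=1$ and
$8\xi_k/w$ for $k\ge2$. Thus $R(1)=3/w$ and $R(k)=4/w$ for $k\ge2$. All the
assumptions except compactness hold, with $\phi_0=1$ and $\omega(t)=16t/w$.

For fixed $N$, the events $\{R_N(k)=0\}$, $k\ge2$, are independent and have
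probability $2^{-N}$. The probability that none of them occurs for $2\le k\le3^N$
is at most $\exp\{-(3^N-1)/2^N\}$, which is summable in $N$. By the
Borel--Cantelli lemma, almost surely for all large $N$ some $k\le3^N$ has
$R_N(k)=0$. For this $k$,
\[
  \pi_N(\{1\})\le\frac{\pi_N(\{1\})}{\pi_N(\{k\})}=k^2e^{-3N}\le(9/e^3)^N\to0 .
\]
So \eqref{eq:consistency} fails for $\epsilon=1/2$.

For the second claim, rename each parameter $k$ as $1/k$, and add the point $0$
with prior mass zero and the regression function called $f_2$ above. Now $\Phi$ is
compact and all the assumptions except~\ref{as:reg}(a) hold. The posterior mass of
$\phi_0=1$ is unchanged, so \eqref{eq:consistency} again fails for
$\epsilon=1/2$. \qed

\subsection{Proof of Proposition~\ref{prop:linear}}
\label{app:linear}

Write $\tilde x=(x^\top,1)^\top$, so that $f_\phi(x)=\phi\tilde x$. By the strong
law, $H_N=\frac1N\sum_{i=1}^N\E_{X\sim F_i}[\tilde X\tilde X^\top]$ converges
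almost surely to its finite mean $H$. If $v^\top Hv=0$ for some $v\ne0$, then
$v^\top\tilde X=0$ almost surely under $P$-almost every $F$. This gives
$R(\phi_0+uv^\top)=R(\phi_0)$ for every $u\in\RR^{d_2}$, contrary to
Assumption~\ref{as:ident}(a). Hence $H$ is positive definite, and there are
constants $0<\lambda<\Lambda$ such that, almost surely for all large $N$, the
eigenvalues of $H_N$ lie in $[\lambda,\Lambda]$.

For such $N$, \eqref{eq:root} shows that $r_N$ is $\sqrt\Lambda$-Lipschitz. The
proof of Theorem~\ref{thm:main} then gives $\pi_N(K)\to0$ almost surely for each
compact $K$ that does not contain $\phi_0$.

It remains to handle large $\|\phi\|_2$. The parameter $0$ maps every $F_i$ to
$\delta_0$, and $\E[\theta\theta^\top]=I/d_2$. By the triangle inequality,
\[
  r_N(\phi)+r_N(0)
  \ge\big\{\E_{i,\theta}\,W_2^2(\theta\sharp f_\phi\sharp F_i,\delta_0)\big\}^{1/2}
  =\big\{\tr(\phi H_N\phi^\top)/d_2\big\}^{1/2}
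  \ge\sqrt{\lambda/d_2}\,\|\phi\|_2 .
\]
Also $r_N(0)\to r(0)<\infty$ almost surely. With the Lipschitz bound, this gives
constants $a,L>0$ such that, almost surely for all large $N$, we have $r_N\le a$ on
$B_1(\phi_0)$ and $r_N\ge a+1$ on $\{\|\phi\|_2>L\}$. As in \eqref{eq:twoballs},
\[
  \pi_N(\{\|\phi\|_2>L\})\le e^{-wN}/\pi(B_1(\phi_0))\to0 .
\]
Taking $K=\{\|\phi\|_2\le L\}\setminus B_\epsilon(\phi_0)$ finishes the proof. \qed

\end{document}
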